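\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\cok}{cok}
\DeclareMathOperator{\Aut}{Aut}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[Cokernels of random regular digraphs]{Prime-to-$r$ cokernels of random $r$-regular digraphs at primes up to $\exp(n^c)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix $r\ge3$. Nguyen and Wood showed that, at a fixed finite set of primes not dividing $r$, the cokernel of a sum of $r$ independent uniform $n\times n$ permutation matrices has a Cohen--Lenstra limit. We prove that this holds, with total variation error $O(n^{-c})$, simultaneously at all primes up to $\exp(n^c)$ that do not divide $r$. Here $c>0$ is an absolute constant. We obtain the same result for a uniform $\{0,1\}$ matrix with all row and column sums equal to $r$. The proof replaces the moment method by an entropy growth argument for the entries of the inverse matrix.
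\end{abstract}

\maketitle

\section{Introduction}

For a finite set $P$ of primes, the Cohen--Lenstra distribution \cite{CL} gives a finite abelian group $V$ whose order has all its prime factors in $P$ (a \emph{$P$-group}) the probability
\[
\mu_P(V)=\frac1{|\Aut(V)|}\prod_{p\in P}\prod_{i\ge1}(1-p^{-i}).
\]
Friedman and Washington \cite{FW} found it as the limiting law for cokernels of Haar random $p$-adic matrices, and Wood \cite{W} proved that it is universal for integral matrices with independent nondegenerate entries. For dense matrices with i.i.d.\ entries there are rank estimates modulo exponentially large primes, which Nguyen and Wood \cite{NW22} used in their study of the entire cokernel.

Adjacency matrices of regular digraphs of fixed degree $r\ge3$ contain far less randomness. Let $D_n$ be the sum of $r$ independent uniform $n\times n$ permutation matrices, and let $A_{n,r}$ be uniform among $n\times n$ matrices with entries in $\{0,1\}$ and all row and column sums $r$. Using a mixing theorem of M\'esz\'aros \cite{M}, Nguyen and Wood \cite[Theorem 1.3]{NW18} proved that
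\begin{equation}\label{E:NW}
\lim_{n\to\infty}\P\big((\cok D_n)_P\simeq V\big)=\mu_P(V)
\end{equation}
for every fixed finite set $P$ of primes not dividing $r$. Huang \cite{H}, and then Nguyen and Pan \cite{NP}, estimated the expected number of null vectors of a random regular digraph modulo primes up to a small power of $n$. These arguments sort vectors by how often each residue occurs in them, and so they need a modulus smaller than $n$. There is also a real obstruction at polynomial size. Two rows are equal with probability of order $n^{2-r}$, so a prime $p$ much larger than $n^{r-2}$ divides the determinant with probability much larger than $1/p$.

We show that \eqref{E:NW} nevertheless remains true far beyond the polynomial range. From now on $r\geq3$ is fixed and $A_n$ denotes either $D_n$ or $A_{n,r}$.

\begin{theorem}\label{T:main}
There is an absolute constant $c>0$ such that, for every set $P$ of primes that do not divide $r$ and are at most $\exp(n^c)$,
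\[
\sum_{V}\Big|\P\big((\cok A_n)_P\simeq V\big)-\mu_P(V)\Big|=O_r(n^{-c}),
\]
where the sum is over all finite abelian $P$-groups.
\end{theorem}

The range has the right form, although our $c$ is small. Indeed $|\det A_n|\le r^n$, while under the Cohen--Lenstra law some prime in $(r^n,r^{2n}]$ divides $|V|$ with probability tending to $1/2$. So the theorem cannot hold with $c>1$.

Theorem~\ref{T:main} follows by a sieve from an estimate with small \emph{relative} error, in which equal rows and similar obstructions are removed. Call a nonempty set of columns a \emph{stopping set} if no row has entries summing to exactly $1$ on it, and define stopping sets of rows likewise. Let $\cG$ be the event that there is no stopping set of either kind of size at most $\delta n$, where $\delta=\delta(r)>0$ is fixed in Lemma~\ref{L:stop}. That lemma gives $\P(\cG)=1-O(n^{-1/6})$.

\begin{theorem}\label{T:local}
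There is an absolute constant $\alpha>0$ such that the following holds. Let $q\le\exp(n^\alpha)$ be a positive integer prime to $r$, with set of prime divisors $P$. Let $\cV$ be any set of isomorphism classes of finite $\Z/q\Z$-modules, and put $\mu=\mu_P\{V:V/qV\in\cV\}$. Then
\[
\P\big(\cok A_n\otimes\Z/q\Z\in\cV\text{ and }\cG\big)=\big(1+O_r(n^{-\alpha})\big)\mu+O_r\big(\exp(-n^\alpha)\big).
\]
\end{theorem}

We compute no moments. Instead we show that a random submatrix of the inverse of $A_n$ modulo $q$, after a low rank correction, has nearly maximal entropy, even when $A_n$ is conditioned on a rare event (Theorem~\ref{T:entropy}). We cut some edges and then repeatedly delete vertices that have lost an edge. Each deletion expresses a row and a column of the inverse as sums of $r-1$ others, and adding random vectors increases entropy unless they are close to uniform on cosets of a subgroup.

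The closest earlier argument is that of Lei \cite{L}, who obtained an asymptotic expansion for the singularity probability of undirected regular graphs by working modulo $p^{\lceil\log^2n\rceil}$ for a fixed prime $p$. The deletion process, its interpretation as addition of columns, and the use of the chain rule to pay for conditioning are taken from that paper. There the total gain is of order $\log^2n$ per entry. Here we need a gain of a power of $n$, for an arbitrary modulus, and we need it to end in equidistribution. The main additional tools are a comparison whose error is linear in the relative entropy (Lemma~\ref{L:bias}) and an argument on three scales that rules out proper subgroups (Lemma~\ref{L:full}).

\subsection{Notation}
We write $\cok M$ for the cokernel of $M$, and $G_P=G\otimes\prod_{p\in P}\Z_p$. Entropy and mutual information are $H$ and $I$, with natural logarithms. Distance between laws means total variation distance. We take $n$ large, omit roundings, and let implied constants depend on $r$. Throughout,
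\[
m=n^{1/30},\qquad K=n^\alpha,\qquad k=K^2,\qquad R=\Z/q\Z\quad\text{with }\log q\le K.
\]
We write $\tO(x)$ for $O(K^Cx)$ with $C$ an absolute constant, and $\alpha$ is chosen small in terms of the finitely many $C$ that occur. A probability is \emph{negligible} if it is $O(e^{-2K})$. The assumption that $q$ is prime to $r$ is not used before Section~\ref{S:local}.

\section{Configurations and their ranks}

Give each of $n$ rows and $n$ columns $r$ \emph{ends}. A \emph{configuration} is a perfect matching of row ends with column ends, and its matrix counts the edges between each row and column. A uniform configuration has a $\{0,1\}$ matrix with probability bounded below \cite{BBK}, and conditioning on this gives $A_{n,r}$. We realize $D_n$ as a configuration by giving the edges of the $s$th permutation colour $s$, and assigning the colours to the ends of each vertex uniformly at random.

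A \emph{partial configuration} consists of $n'$ of the rows, $n'$ of the columns, and a matching of their ends that leaves $N$ ends \emph{free} on each side. We always have $n-n',N\le n^{1/10}$, and we use the same letter for a partial configuration and its matrix. A random partial configuration, with given $n'$ and $N$, is \emph{mild} if its density with respect to the uniform one has $L^2$ norm $e^{O(K)}$. Its relative entropy is then $O(K)$, and an event of uniform probability $\epsilon$ has probability at most $e^{O(K)}\sqrt\epsilon$. Mildness is preserved by conditioning on an event of probability at least $e^{-K}$, and by any random operation that takes uniform laws to uniform laws.

\begin{lemma}\label{L:mild}
Both models $A_n$ are mild.
\end{lemma}

\begin{proof}
Only $D_n$ needs proof. The squared norm is $(rn)!$ times the probability that two independent copies give the same configuration. At each vertex the two colourings differ by a uniform $\tau\in S_r$. Let $n_{st}$ count the rows with $\tau(s)=t$, and let $\pi(\mathbf n)$ be the probability of this table. The copies can agree only if the columns have the same table. So the squared norm is
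\[
\frac{(rn)!}{n!^{2r}}\sum_{\mathbf n}\pi(\mathbf n)^2\prod_{s,t}n_{st}!\le n^{O(1)}\sum_{\mathbf n}\pi(\mathbf n)^2\prod_{s,t}(rn_{st}/n)^{n_{st}}.
\]
Carlen, Lieb and Loss \cite{CLL} proved that $\E\prod_sf_s(\tau(s))\le\prod_s(\frac1r\sum_tf_s(t)^2)^{1/2}$ for nonnegative functions $f_s$. Applying this at every row with $f_s(t)=(rn_{st}/n)^{1/2}$ shows that each term of the last sum is at most $1$. There are $n^{O(1)}$ terms.
\end{proof}

\begin{lemma}\label{L:stop}
There is $\delta\in(0,1/r)$ with the following property. Take a uniform configuration or $D_n$, and fix a set $I$ of $O(n^{1/10})$ rows. The expected number of sets $S$ of $s$ columns such that no row outside $I$ has exactly one edge to $S$ is at most $n^{-s/6}$ for $1\le s\le n^{1/10}$, and at most $4^{-s}$ for $n^{1/10}\le s\le\delta n$.
\end{lemma}

\begin{proof}
Such a set has at most $t=\lfloor rs/2\rfloor$ neighbours outside $I$, so the expectation is at most $\binom ns\binom nt((t+|I|)/n)^{rs}$. In the two ranges this is at most $(Cn^{1-0.4r})^s$ and $(C(s/n)^{r/2-1})^s$ respectively.
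\end{proof}

The last step of the next proof is in the spirit of Kahn, Koml\'os and Szemer\'edi \cite{KKS}.

\begin{lemma}\label{L:rank}
Let $B$ be a uniform partial configuration, $p$ any prime, and $d\le n^{1/10}$. Delete some rows and columns that have free ends, chosen independently of the matching given the free ends. The probability that the left and right kernels of the resulting matrix mod $p$ both have dimension at least $3d$ is $O(2^{-d})$.
\end{lemma}

\begin{proof}
We may assume that $d$ is large. We first claim that, with probability $1-O(2^{-d})$, every subspace $U$ of the right kernel with $\dim U\ge2d$ has support of size at least $0.9n'$. Match the free ends at random. This gives a uniform configuration on $n'$ rows and columns, independent of the set $I$ of rows that had free ends, and every row outside $I$ annihilates $U$. For a small constant $\sigma>0$, with probability $1-e^{-\Omega(n)}$ every set of $s\in[\delta n',0.9n']$ columns has at least $t=s+2\sigma n$ neighbours. Indeed the union bound $\binom{n'}s\binom{n'}t\binom{rt}{rs}/\binom{rn'}{rs}$ is exponentially small because $r>2$.

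Suppose that $U$ violates the claim. Put two columns in the same \emph{class} if all vectors of $U$ agree on them, and let $\epsilon>0$ be a small constant. While a class in the support has more than $\epsilon n$ elements, pass to the hyperplane of $U$ vanishing on it. This happens at most $1/\epsilon$ times, so the final support $S$ has at least $d$ elements. No row outside $I$ has exactly one edge to $S$, so by Lemma~\ref{L:stop} we may assume $|S|\ge\delta n'$. Choose a set $J$ of at most $|S|$ rows outside $I$ whose restrictions to $S$ span the restrictions of all rows outside $I$. Choose also $\sigma n$ ends, on distinct rows outside $I\cup J$, that are matched into $S$.

There are $e^{O(n)}$ choices for $S$, $J$ and these ends. Fix one, and reveal the configuration except for the bijection between the chosen ends and their partners. The space of vectors supported on $S$ and annihilated by $J$ is now known. It contains $U$, so its classes in $S$ must have size at most $\epsilon n$. Each chosen row must annihilate it, which confines the partner of the chosen end to one class. This has probability at most $(r\epsilon n)^{\sigma n}/(\sigma n)!$. For small $\epsilon$ the claim follows. The same holds for the left kernel.

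Now suppose that both kernels have dimension at least $3d$ and satisfy the claim. Sample $d$ edges one after another. With probability at least $2^{-d}$, evaluation at their rows maps the left kernel onto $\F_p^d$, and evaluation at their columns maps the right kernel onto $\F_p^d$. At most one of the $d!$ ways to rematch these edges has both properties. For the first property says that the right kernel equals the kernel of the unsampled rows, which is unaffected by rematching. By the second, the equation of each sampled row then determines its partner. Hence the probability in the lemma is at most $O(2^{-d})+2^d/d!$.
\end{proof}

Call a free end \emph{crowded} if its vertex has another free end or is adjacent to a vertex with a free end.

\begin{lemma}\label{L:generic}
Except with negligible probability, a mild $B$ has at most $k$ crowded ends and has corank at most $k/2$ modulo every prime dividing $q$.
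\end{lemma}

\begin{proof}
It suffices to bound the uniform probabilities by $e^{-\Omega(k)}$. For the coranks use Lemma~\ref{L:rank}. If $k$ ends are crowded, there are $\Omega(k)$ vertex-disjoint pairs of free ends on equal or adjacent vertices. The expected number of such collections is at most $(CN^2/n)^{\Omega(k)}$.
\end{proof}

\section{Entropy of sums}

If $(X,Z)$ and $(X',Z')$ are at distance $\rho$, and $X,X'$ lie in a set of size $e^L$, then conditioning on whether an optimal coupling succeeds gives
\begin{equation}\label{E:cont}
|H(X|Z)-H(X'|Z')|=O\big(\rho(L+\log n)+1/n\big).
\end{equation}
The following is a variant of Tao's description of random variables with very small entropic doubling \cite{T}.

\begin{lemma}\label{L:coset}
Let $X,Y$ be random elements of a finite abelian group, and let $\epsilon^2$ be the sum of the three pairwise mutual informations of $X$, $Y$ and $S=X+Y$. There is a subgroup $W$ such that each of $X$ and $Y$ is within $O(\epsilon)$ of the uniform law on a coset of $W$.
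\end{lemma}

\begin{proof}
Assume that $\epsilon$ is small. By Pinsker's inequality, the law of $X+y$ is within $2\epsilon$ of that of $S$, on average over $y$ drawn from the law of $Y$. The same holds with $X$ and $Y$ exchanged. So $X$ and $Y$ are within $2\epsilon$ of translates of $S$. Moreover, if $\rho(g)$ is the distance between $S$ and $S+g$, then $\E\rho(S-s_0)\le10\epsilon$ for some $s_0$.

The set $Q=\{s:\rho(s-s_0)\le100\epsilon\}$ contains $S$ with probability at least $0.9$. If $\rho(g)\le1/2$, then $Q$ meets $Q+g$, so $\rho(g)\le200\epsilon$ by subadditivity. Thus $W=\{g:\rho(g)\le1/2\}$ is a subgroup. The law of $S$ is within $200\epsilon$ of the average of its translates by $W$, and $\P(S-s_0\notin W)\le20\epsilon$.
\end{proof}

Now let $\cB$ be a random variable and $Z$ a function of it. Let $X_1,\dots,X_{r-1}$ be i.i.d.\ given $\cB$, with values in an abelian group of order at most $e^L$, where $L\ge1$. Let $S$ be their sum, and put $\imath(x)=-\log\P(X_1=x|Z)$ and
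\begin{equation}\label{E:three}
\eta=H(X_1|Z),\quad\lambda=I(X_1;X_2,\dots,X_{r-1}|Z),\quad\gamma=I(S;X_2,\dots,X_{r-1}|Z).
\end{equation}
Then $H(S|Z)=\eta+\gamma-\lambda$. Since $r\ge3$, the pairwise mutual informations of $X_1$, $S-X_1$ and $S$ given $Z$ have sum at most $\lambda+2\gamma$. Applying a homomorphism to the $X_i$ increases neither $\lambda$ nor $\gamma$.

\begin{lemma}\label{L:bias}
\textup{(a)} We have $\E\big|\imath(X_1)-\E[\imath(X_1)|\cB]\big|\le2(\gamma+\lambda+2)$.

\textup{(b)} Suppose that $\E\sum_s\big(\sqrt{\P(S^*=s|\cB)}-\sqrt{\P(S=s|\cB)}\big)^2\le\beta$. Then for $0<\theta\le1/6$,
\[
H(S^*|Z)\ge\eta+\gamma/2-2\lambda-8\theta-O_\theta(\beta L).
\]
\end{lemma}

\begin{proof}
Let $e^{-\ell(\cdot)}$ be a probability distribution on the group depending on $Z$, and let $\Delta=\ell(S)-\imath(X_1)$. Then $\E\Delta\ge\gamma-\lambda$, with equality for the conditional law of $S$. If $X_1$ is resampled given $Z$, independently of the other summands, the mean of $e^{-\Delta}$ becomes at most $1$. The variational formula for relative entropy therefore gives $\E\max(-\Delta,0)\le\lambda+\log2$, and so
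\[
\E|\Delta|\le\E\Delta+2\lambda+2.
\]
Put $\ell_0=\E[\imath(X_1)|\cB]$. By conditional independence and symmetry,
\[
\E|\imath(X_1)-\ell_0|\le\E|\imath(X_1)-\imath(X_2)|\le2\E|\Delta|.
\]
This proves (a), and shows that $\E|\ell(S)-\ell_0|\le3\E|\Delta|$.

For (b), let $e^{-\ell}$ be the mixture of the law of $S^*$ given $Z$, with weight $1-\theta$, and the uniform law. Then $\E\ell(S^*)\le H(S^*|Z)+2\theta$ and $0\le\ell\le L+\log(1/\theta)$. Truncate $\ell_0$ to this interval. Apply the inequality $|x-y|\le\theta y+(1+1/\theta)(\sqrt x-\sqrt y)^2$ to the two laws given $\cB$, and sum against $|\ell-\ell_0|$. We obtain
\[
\E\ell(S^*)\ge\E\ell(S)-3\theta\E|\Delta|-O_\theta(\beta L)
\ge\eta+(1-3\theta)(\gamma-\lambda)-6\theta(\lambda+1)-O_\theta(\beta L).\qedhere
\]
\end{proof}

\section{Deleting vertices}

\subsection{Relations and arrays}
Our matrices need not be invertible, so we use a substitute for a submatrix of the inverse. Given a matrix $B$ over $R$, vectors $x_1,\dots,x_a$ called \emph{sources}, and vectors $y_1,\dots,y_b$ called \emph{sensors}, their \emph{relation} is the module
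\[
\Big\{(\xi_1,\dots,\xi_a,\,y_1\cdot v,\dots,y_b\cdot v):Bv=\sum\xi_ix_i\Big\}\subset R^{a+b}.
\]
If we add a matrix $xy^T$ to $B$, or change one source or sensor, then the old and new relations have a common submodule with cyclic quotient in each. A submodule of $R^d$ lies in at most $q^d$ submodules with cyclic quotient, and by duality it contains at most $q^d$ such. We will use the following consequence repeatedly.
\begin{itemize}
\item[($*$)] After $j$ such changes, a relation in $R^d$ is specified by the old one and $\tO(jd)$ bits.
\end{itemize}
This covers adding or removing a source or sensor, by comparison with a zero one.

Let $B$ be mild. Let $E,F$ be independent uniform $n\times k$ matrices over $R$, the \emph{border}, restricted to the row indices and the column indices of $B$ respectively. By Lemma~\ref{L:generic}, the matrices $(B,E)$ and $(B^T,F)$ are surjective except with negligible probability. In the exceptional case we set all data below to zero, which changes the entropies we consider by $O(1/n)$. Otherwise $Z_0=\{(\zeta,F^Tv):Bv=E\zeta\}$ is a free summand of $R^{2k}$ of rank $k$. Fix, for each such summand, a linear map $L:R^{2k}\to R^k$ that is bijective on it. The system
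\[
Bv=E\zeta+x,\qquad L(\zeta,F^Tv)=z
\]
then has a unique solution for each $(x,z)$. Write it as $v=Gx+G'z$ and $(\zeta,F^Tv)=G''x+G'''z$. Here $G'''$ depends only on $Z_0$.

Order the free ends on each side independently and uniformly, and let $i_1,i_2,\dots$ and $j_1,j_2,\dots$ be their rows and columns. At \emph{size} $a$, the first $a$ ends on each side are \emph{listed}. The \emph{line} of a free end on row $i$ is $(G''e_i,(G_{j_bi})_{b\le a})$, and the line of a free end on column $j$ is $(e_j^TG',(G_{ji_b})_{b\le a})$. The \emph{array} $Z_a$ consists of $Z_0$ and the lines of the listed ends. It determines, and is determined by, the relation whose sources are the columns of $E$ and the $e_{i_b}$, and whose sensors are the columns of $F$ and the $e_{j_b}$, for $b\le a$. Put $h(a)=H(Z_a)$, so that $h(a)=\tO(a^2)$.

Let $\cB$ consist of $B$, the border and the lists. Let $X_1,\dots,X_{r-1}$ be independent given $\cB$, each being the pair of lines of a uniform unlisted row end and an independent uniform unlisted column end. Define $\eta(a),\lambda(a),\gamma(a)$ by \eqref{E:three} with $Z=Z_a$. Let $e(a)$ be the entropy of $G_{j_{a+1}i_{a+1}}$ given the rest of $Z_{a+1}$. The chain rule and the exchangeability of rows and of columns give
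\begin{equation}\label{E:basic}
\begin{gathered}
h(a+1)=h(a)+\eta(a)+e(a),\qquad h(2a)\le4h(a),\qquad e(a)\le h(a)/a^2,\\
H(\text{one unlisted line}\mid Z_a)\le h(a)/a,\qquad\eta(a)\le2h(a)/a.
\end{gathered}
\end{equation}
If at least $N$ ends on each side are unlisted, then also
\begin{equation}\label{E:loss}
\lambda(a)\le\eta(a)-\eta(a+r-2)+2r\,e(a)+\tO(a/N).
\end{equation}
Indeed, by \eqref{E:cont} we may assume that the $X_i$ use distinct ends, so that $X_2,\dots,X_{r-1}$ are part of $Z_{a+r-2}$. At size $a+r-2$ the pair $X_1$ has $2(r-2)$ more entries, each of conditional entropy at most $e(a)$.

\subsection{Peeling}
To \emph{peel} $B$, choose a uniform free end on each side and delete the two vertices. If neither end is crowded, this removes $2(r-1)$ edges and frees $r-1$ ends on each side, which we call the \emph{children}. Otherwise the step \emph{fails}. We then delete further uniformly random edges until $2(r-1)$ have gone, and declare $r-1$ uniformly random free ends on each side to be the children. Either way, the number of free ends on each side grows by $r-2$.

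If $B$ is uniform then, by symmetry, so is the peeled partial configuration, and given it the children are uniform. Let $B_0$ be mild and let $B_1,B_2,\dots$ be obtained by repeated peeling. All $B_t$ are then mild, with the same constant. Let $\epsilon_t$ be the mean relative entropy of the children of step $t$, given $B_t$, with respect to uniform children. By the chain rule and data processing, the relative entropy of $B_t$ is smaller than that of $B_{t-1}$ by at least $\epsilon_t$. Hence
\begin{equation}\label{E:budget}
\sum_t\epsilon_t=O(K).
\end{equation}
A subscript $t$ will refer to $B_t$. We never use more than $m^{5/2}$ steps, and the number of free ends will always be $O(m^{5/2})$.

\begin{proposition}\label{P:step}
Fix $0<\theta\le1/6$. Let $m^{1/2}\le w\le\min(s,N_0)$, and suppose that $B_0$ is mild with at least $s+w+N_0$ free ends on each side. Let $\Phi_t,\bar\gamma_t,\bar\lambda_t$ be the averages of $h_t(a+1),\gamma_t(a),\lambda_t(a)$ over $s\le a<s+w$. For $t\ge1$,
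\begin{align}
\bar\lambda_t&\le\frac{C\Phi_t}{sw}+\tO\Big(\frac s{N_0+t}\Big),\label{E:lbar}\\
\Phi_{t-1}&\ge\Phi_t+\frac{\bar\gamma_t}2-\frac{C\Phi_t}{sw}-8\theta-\omega_t,\label{E:step}
\end{align}
where $C=C(r)$, $\omega_t\ge0$ and $\sum_t\omega_t=\tO(s+s^2/\sqrt{N_0})$.
\end{proposition}

\begin{proof}
Averaging \eqref{E:loss}, telescoping and using \eqref{E:basic} gives \eqref{E:lbar}. Fix $t$ and $a$, put $N=N_0+t$, and let $\omega$ denote any quantity that is
\[
\tO\big(s\epsilon_t+s/N+s^2\sqrt{\epsilon_t}/N\big).
\]
These have the required sum, by \eqref{E:budget} and Cauchy--Schwarz. Write $H^*$ for entropies when the $a$ listed ends on each side of $B_t$ are drawn uniformly from those that are not children. Let $S^*$ be the pair formed by the sum of the children's lines on each side. We prove three inequalities.

\emph{First, $h_{t-1}(a+1)\ge H^*(Z_a)+H^*(S^*|Z_a)-\omega$.} Take the two peeled ends, on row $i$ and column $j$, to be the last listed ends of $B_{t-1}$, and suppose that the step succeeds. The equation of row $i$ says that the coefficient of the source $e_i$ is $\sum v_{j'}-(E\zeta)_i$, where $j'$ runs over the columns of the children. Column $j$ contributes $v_j\sum e_{i'}$ to $Bv$, where $i'$ runs over the rows of the children, and it contributes $v_jF^Te_j$ to $F^Tv$.

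Thus an invertible change of coordinates turns the relation of $B_{t-1}$ into the relation of $B_t$ with the remaining lists, the extra source $\sum e_{i'}$ and the extra sensor $\sum e_{j'}$. By linearity the latter relation determines $(Z_a,S^*)$. The change of coordinates depends only on the border entries at $i$ and $j$, which are independent of the latter relation, so we may condition on them.

By Lemma~\ref{L:generic} the step fails with probability $\tO(1/N)$. In that case the lists can be coupled to differ in $O(1)$ places, and the two relations differ by $O(k)$ changes. By ($*$), failure contributes $\tO(s/N)$.

\emph{Second, $H^*(Z_a)\ge h_t(a)-\omega$.} For uniform lists in $B_t$, let the \emph{pattern} record which children are listed and where. It is independent of $B_t$ and the children, is nonempty with probability $O(s/N)$, and has entropy $\tO(s/N)$. The empty pattern gives the starred law.

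If the children were uniform, every pattern would give uniform lists. So by Pinsker's inequality, the laws of $\cB$ given any two patterns are within $2\sqrt{\epsilon_t}$. Given a pattern, the subarray on the places without children has exactly its starred law, and the rest of the array takes $e^{\tO(s)}$ values. By \eqref{E:cont}, the entropy of $Z_a$ given a nonempty pattern is at most $H^*(Z_a)+\tO(s\sqrt{\epsilon_t}+1)$. Averaging over patterns proves the inequality.

\emph{Third, $H^*(S^*|Z_a)\ge\eta_t(a)+\gamma_t(a)/2-2\lambda_t(a)-8\theta-\omega$.} Under the starred law, the chain rule shows that the children given $\cB$ have mean relative entropy at most $\epsilon_t$ with respect to uniform distinct unlisted ends. Their mean squared Hellinger distance from independent unlisted ends is therefore $O(\epsilon_t+1/N)$.

The pattern decomposition shows that the starred and unstarred laws of $\cB$ are within $\rho=O(s\sqrt{\epsilon_t}/N)$. Give $\cB$ its unstarred law, and keep the starred conditional law of the children. By \eqref{E:cont} this changes the conditional entropy of $S^*$ by at most $\omega$. Now Lemma~\ref{L:bias}(b) applies with $L=\tO(s)$ and $\beta=O(\epsilon_t+1/N+\rho)$.

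Combine the three inequalities, average over $a$, and use \eqref{E:basic} and \eqref{E:lbar} to get \eqref{E:step}.
\end{proof}

\section{The entropy of the inverse}

We work at the three scales $m$, $m_1=m^{9/8}$ and $m_2=m^{5/4}$. In the three lemmas of this section, $B$ is mild and has $N$ free ends on each side, where $m^{3/2}/2\le N=O(m^{5/2})$. The constants $c_0,c_1>0$ depend only on $r$. We begin by showing that the entropy per entry is bounded below.

\begin{lemma}\label{L:gain}
There is $c_1$ such that, if $q=p$ is prime, $m_2\le a\le2m_2$ and $\gamma(a)+\lambda(a)\le c_1$, then $\eta(a)\ge a/40$.
\end{lemma}

\begin{proof}
Let $x\in\F_p^a$ consist of the entries of $G$ in the column line of $X_1$. By Lemma~\ref{L:coset}, the law of $x$ given $Z_a$ is at mean distance at most $\tau=O(\sqrt{c_1})$ from the uniform law on an affine subspace depending on $Z_a$. Suppose that this subspace has dimension at least $a/2$ with probability at least $1/2$. Then with probability at least $1/4$ the distance is also at most $4\tau$, in which case the conditional entropy is at least $a/10$. This gives the conclusion.

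Otherwise, let $U$ be the annihilator of the affine subspace. With probability at least $1/5$, we have $\dim U\ge a/2-1$, none of the negligible events above occurs, and all but a fraction $5\tau$ of the free column ends lie on columns where every vector
\[
v=G\sum_b\xi_be_{i_b},\qquad\xi\in U,
\]
vanishes. Requiring $\zeta=0$ imposes $k$ conditions, and crowded ends cost at most $k$ further dimensions. We obtain a space of such vectors $v$, of dimension at least $a/3$, with $Bv$ supported on the listed rows.

Delete the listed rows, and the columns of $2ra$ uniformly chosen free column ends. At least $2a$ columns are deleted, so the left kernel is at least as large as the right. With probability at least $\frac15(1-6\tau)^{2ra}$, both have dimension at least $a/3$. By Lemma~\ref{L:rank} and mildness this probability is at most $e^{O(K)}2^{-a/18}$, a contradiction if $c_1$ is small.
\end{proof}

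\begin{lemma}\label{L:positive}
There is $c_0$ such that $h(2m_2)\ge c_0m_2^2$ whenever $q$ is prime.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{P:step} with $B_0=B$, $s=w=m_2$ and $N_0=m^{3/2}/4$. Take $c_0$ and $\theta$ small in terms of $c_1$, and note that $\sum\omega_t=o(s^2)$. Suppose that $\Phi_0<c_0s^2$.

If $\Phi_{t-1}\le2c_0s^2$, then \eqref{E:step} gives $\Phi_t\le3c_0s^2$. By \eqref{E:basic} and \eqref{E:lbar}, we then have $\bar\lambda_t=O(c_0)$ and $\eta_t(a)=O(c_0s)$ for $s\le a<2s$. Lemma~\ref{L:gain} forces $\bar\gamma_t+\bar\lambda_t\ge c_1$, and \eqref{E:step} gives
\[
\Phi_t\le\Phi_{t-1}-c_1/4+\omega_t.
\]
By induction, $\Phi_t\le c_0s^2-c_1t/4+o(s^2)$ for all $t\le s^2$. This is negative at $t=s^2$, which is impossible. Hence $h(2m_2)\ge\Phi_0\ge c_0s^2$.
\end{proof}

We now pass from positive entropy to nearly full entropy. Splitting the gain into coordinates is an instance of the fibring method used in \cite{GGMT}.

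\begin{lemma}\label{L:full}
Suppose that $a\in[m/2,m]$ and $a'\in[m_1,2m_1]$ satisfy $\gamma(a)+\lambda(a)=\tO(m^{1/2})$ and $\gamma(a')+\lambda(a')=\tO(m)$. Then $h(a)\ge a^2\log q-\tO(m^{15/8})$.
\end{lemma}

\begin{proof}
At size $a$, let $x\in R^a$ consist of the entries of $G$ in the column line of $X_1$, and let $y$ be the sum of the corresponding vectors for $X_2,\dots,X_{r-1}$. For $b\le a$ put $\cF_b=(Z_a,x_{<b},y_{<b})$. Let $\tau_b^2$ be the sum of $I(y_b;x_{<b}|Z_a,y_{<b})$ and the three pairwise mutual informations of $x_b,y_b,x_b+y_b$ given $\cF_b$. The chain rule gives $\sum_b\tau_b^2\le2\lambda(a)+2\gamma(a)$, so the average of $\tau_b$ is $\tO(m^{-1/4})$.

By Lemma~\ref{L:coset} there is a subgroup $W_b\subset R$, depending on $\cF_b$, such that the conditional laws of $x_b$ and $y_b$ are at mean distance $O(\tau_b)$ from uniform laws on cosets of $W_b$. Put $\kappa_b=\tau_b+m^{-1/8}$. We claim that
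\begin{equation}\label{E:proper}
\P(W_b\subset pR)=\tO(\kappa_b)\qquad\text{for each prime }p\mid q.
\end{equation}
As $q$ has $O(K)$ prime factors, the claim and \eqref{E:cont} give $H(x_b|\cF_b)\ge\log q-\tO(\kappa_b)$. So $H(x|Z_a)\ge a\log q-\tO(m^{7/8})$, and the lemma follows from \eqref{E:basic}.

Fix $b$ and $p$. Let $\chi$ be the indicator that the law of $y_b$ given $(Z_a,y_{<b})$ gives some residue class mod $p$ mass above $3/4$. This law is at mean distance $O(\tau_b)$ from the law of $y_b$ given $\cF_b$. A uniform law on a coset of $W_b$ is constant mod $p$ if $W_b\subset pR$, and is uniform mod $p$ otherwise. Therefore
\begin{equation}\label{E:predict}
\P(\chi\ne1_{W_b\subset pR})=O(\tau_b),\qquad
\P\big(\chi=1,\ x_b\not\equiv\psi(\cF_b)\bmod p\big)=O(\tau_b)
\end{equation}
for some function $\psi$. It remains to bound $\E\chi$.

\emph{Rows with $\chi=1$ have short descriptions.} Pass to size $a'$. The \emph{base} consists of $B$, the border, the first $a-1$ row ends and the first $a+r-2$ column ends. Let $i$ be a uniform unlisted row end, and let $u\in\F_p^{a'}$ be the entries of $G$ in its line, reduced mod $p$. Insert $i$ in position $b$ among the base rows, use the last $r-2$ base columns for $y$, and use any one listed column outside the base for $x$. This reproduces the situation of \eqref{E:predict} up to distance $O(1/N)$. The indicator $\chi$ depends only on the base and $i$.

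Given $Z_{a'}$, describe $u$ by giving the line of $i$ restricted to the base columns, and then the positions and values of the other entries at which $\psi$ is wrong. The length $\ell(u)$ of the shortest such description satisfies $\E[\chi\ell(u)]=\tO(m+\tau_bm_1)=\tO(\kappa_bm_1)$. Let $\imath(u)$ be minus the logarithm of the conditional probability of $u$ given $Z_{a'}$. Kraft's inequality gives $\P(\imath(u)>\ell(u)+z)\le e^{-z}$ for $z\ge0$. Hence $\E[\chi\imath(u)]=\tO(\kappa_bm_1)$.

\emph{The other rows then have short descriptions too.} Let $\ell_0=\E[\imath(u)|\cB]$, with $\cB$ taken at size $a'$. Lemma~\ref{L:bias}(a) gives $\E|\imath(u)-\ell_0|=\tO(m)$, so $\E[\chi\ell_0]=\tO(\kappa_bm_1)$. Let $f$ be the mean of $\chi$ given the base. It differs from $\E[\chi|\cB]$ by $O(m_1/N)$, and $\E\ell_0=\tO(m_1)$. Hence
\[
\E[f\imath(u)]=\E[f\ell_0]=\tO(\kappa_bm_1).
\]
Put $\epsilon=\E f$, and assume as we may that $\epsilon\ge1/n$. Reweight the probability space by $f/\epsilon$. Then $B$ is still mild, the ends outside the base are still uniformly ordered, and $H(u|Z_{a'})=\tO(\kappa_bm_1/\epsilon)$, because entropy is at most cross-entropy.

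\emph{Comparison with Lemma~\ref{L:positive}.} Under the new law, consider the entries of $G$ mod $p$ on $2m_2$ unlisted row ends and the listed column ends outside the base. Their entropy is at most
\[
H(Z_{a'})+2m_2H(u|Z_{a'})=\tO(m_1^2+\kappa_bm_1m_2/\epsilon).
\]
By exchangeability, a $2m_2\times2m_2$ block outside the base is covered by $O(m_2/m_1)$ blocks with this same law. So its entropy mod $p$ is $\tO(m_1m_2+\kappa_bm_2^2/\epsilon)$.

Together with $\tO(m_2)$ further bits, this block determines the corresponding relation of $B$ over $\F_p$. To obtain uniform lists and an independent uniform border, we need only change $O(m+k)$ sources and sensors, at a cost of $\tO(mm_2)$ by ($*$). Lemma~\ref{L:positive}, for the modulus $p$ and the new law of $B$, now gives
\[
c_0m_2^2\le\tO(m_1m_2+\kappa_bm_2^2/\epsilon).
\]
Thus $\epsilon=\tO(\kappa_b)$, which proves \eqref{E:proper}.
\end{proof}

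\begin{theorem}\label{T:entropy}
Let $A$ be a mild configuration. Let $E_0,F_0$ be $n\times k$ matrices over $R$, depending on $A$, such that $A+E_0F_0^T$ has an inverse $Q$. If $(i_t,j_t)_{t\le m}$ are the rows and columns of $m$ uniformly chosen distinct edges, then
\[
H\big((Q_{j_si_t})_{s,t\le m}\big)\ge m^2\log q-\tO(m^{15/8}).
\]
\end{theorem}

\begin{proof}
Cut the $m$ edges to get a mild $B_0$, and peel it $T=m^{3/2}$ times. Apply Proposition~\ref{P:step} with $w=N_0=m^{3/4}$, $s=m-2w$ and $\theta=1/6$. Since $\Phi_t=\tO(m^2)$, we get $\bar\lambda_t=\tO(m^{1/4})$ and
\begin{equation}\label{E:sum}
\Phi_0\ge\Phi_t+\frac12\sum_{t'=1}^t\bar\gamma_{t'}-\tO(m^{7/4})\qquad(t\le T).
\end{equation}
So the average of $\bar\gamma_t+\bar\lambda_t$ over $T/2<t\le T$ is $\tO(m^{1/2})$. Apply the proposition again, starting from $B_{T/2}$, with $s=w=N_0=m_1$. The corresponding average is $\tO(m_1^2/T)=\tO(m^{3/4})$.

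Hence some $B_t$ with $T/2<t\le T$ satisfies the hypotheses of Lemma~\ref{L:full}, with $a\ge m-2m^{3/4}$. Changing the size by $O(m^{3/4})$ changes $h_t$ by $\tO(m^{7/4})$. So that lemma and \eqref{E:sum} give $\Phi_0\ge m^2\log q-\tO(m^{15/8})$.

By ($*$), the same bound holds for the entropy of the relation of $B_0$ with sources $e_{i_t}$ and sensors $e_{j_t}$, $t\le m$. Here reordering the lists costs only $O(m\log m)$. This relation is equivalent to that of $A$, since $B_0v=\sum\xi_te_{i_t}$ if and only if $Av=\sum(\xi_t+v_{j_t})e_{i_t}$. A final use of ($*$) replaces $A$ by $A+E_0F_0^T$, whose relation is the graph of the matrix $(Q_{j_si_t})$.
\end{proof}

\section{Cokernels modulo $q$: proof of Theorem~\ref{T:local}}\label{S:local}

Let $q,\cV,\mu$ be as in the theorem, and put $A=A_n$ and $\ell=K^3$. In the model $A_{n,r}$, regard every edge as having colour $1$. Mark $2\ell$ uniformly chosen distinct edges $(i_t,j_t)$ of colour $1$, and set
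\[
x_t=e_{i_{2t-1}}-e_{i_{2t}},\qquad y_t=e_{j_{2t}}-e_{j_{2t-1}},\qquad A_S=A+\sum_{t\in S}x_ty_t^T
\]
for $S\subset\{1,\dots,\ell\}$. Thus $A_S$ arises by switching the pairs of edges indexed by $S$. Let $f$ be the proportion of sets $S$ with $\cok A_S\otimes R\in\cV$.

\begin{lemma}\label{L:cube}
If $\mathcal E\subset\cG$ is an event for $A$ with $\P(\mathcal E)\ge e^{-K}$, then
\[
\P\big(|f-\mu|>e^{-K}\bigm|\mathcal E\big)=O(1/K).
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal E$. The configuration is mild by Lemma~\ref{L:mild}. By Lemma~\ref{L:generic} we may condition further on its corank being at most $k$ modulo each $p\mid q$. The Smith normal form then provides $E_0,F_0,Q$ as in Theorem~\ref{T:entropy}. Let $X,Y$ have columns $x_t,y_t$, and put
\[
T=\begin{pmatrix}1-F_0^TQE_0&-F_0^TQX\\Y^TQE_0&U\end{pmatrix},\qquad U=1+Y^TQX.
\]
Let $T_S$ be the principal submatrix on the first $k$ indices and those of $S$. Taking Schur complements gives $\cok A_S\otimes R\simeq\cok T_S$.

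We first show that $U$ is nearly uniform given the other blocks. Choose $m$ random edges as in Theorem~\ref{T:entropy}. Reveal $F_0^TQE_0$ and, for each chosen edge $(i,j)$, its colour, $Q_{ji}$, $F_0^TQe_i$ and $e_j^TQE_0$. This is $\tO(m)$ bits. So the off-diagonal entries of the $m\times m$ block have mean conditional relative entropy $\tO(m^{15/8})$ with respect to the uniform law.

Except with negligible probability, at least $m/(2r)$ of the chosen edges have colour $1$, and we select the marked edges at random from these. Each off-diagonal entry is selected with probability $O(\ell^2/m^2)$. By the chain rule, in the form of Shearer's inequality, the selected entries have mean conditional relative entropy $\tO(m^{-1/8})$. Each entry of $U$ involves an off-diagonal entry that occurs in no other entry of $U$. So, at a cost of $\tO(m^{-1/16})\le1/K$ in distance, we may take $U$ to be uniform and independent of the other blocks of $T$.

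Let $S,S'$ be independent uniform subsets. We claim that, except with probability $e^{-\Omega(\ell)}$, the following hold modulo every $p\mid q$.
\begin{enumerate}
\item Both $|S\cap S'|$ and $|S\setminus S'|$ lie between $\ell/5$ and $\ell/3$.
\item The rows of $T_S$ with indices outside $S\setminus S'$ are linearly independent, and so are the columns.
\item The corank of $T_{S\cap S'}$ is at most $\ell/10$.
\end{enumerate}
The first is clear, and the third holds because $U$ is uniform and $k=o(\ell)$.

For (2), a dependence $\zeta$ among the first $k$ rows gives a vector $u^T=\zeta^TF_0^TQ$ with $u^TE_0=\zeta^T$, $u^TA=0$ and $u\cdot x_t=0$ for $t\in S$. On $\cG$, a nonzero null vector takes no value more than $(1-\delta)n$ times. For the value $0$ this holds because its support is a stopping set. For any other value it holds because $p\nmid r$ and $\delta<1/r$. So each successive condition $u\cdot x_t=0$ cuts down a nonzero space of null vectors with probability at least $\delta/2$. As the corank is $o(\ell)$, the first $k$ rows are independent except with probability $e^{-\Omega(\ell)}$. Each further row has $|S|$ uniform entries, and lies in the span of the earlier ones with probability at most $p^{k-|S\setminus S'|}$. The columns are treated in the same way.

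Now reveal all of $T$ except its block on $S\setminus S'$. This determines $T_{S'}$ and whether (1)--(3) hold. Suppose they do, and work modulo the power of $p$ in $q$. Row and column operations, followed by removal of an identity block, bring $T_S$ to the form
\[
\begin{pmatrix}T'&1&0\\1&U_{11}&U_{12}\\0&U_{21}&U_{22}\end{pmatrix},
\]
where $T'\equiv0\bmod p$ has size at most $\ell/10$ and the $U_{ij}$ are uniform. The upper left $2\times2$ block matrix is invertible. So the cokernel is that of a uniform square matrix of size at least $\ell/10$, independently for different $p$.

By \cite{FW}, a Haar random $d\times d$ matrix over $\Z_p$ has cokernel $V$, of rank $b\le d$, with probability
\[
\frac1{|\Aut(V)|}\prod_{i=1}^d(1-p^{-i})\prod_{i=d-b+1}^d(1-p^{-i}).
\]
This law is within $e^{-\Omega(d)}$ of $\mu_{\{p\}}$. Thus the conditional probability that $\cok T_S\in\cV$ is $\mu+O(e^{-\Omega(\ell)})$. Averaging over $S$ and $S'$ gives $\E(f-\mu)^2\le e^{-\Omega(\ell)}$, and Chebyshev's inequality finishes the proof.
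\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:local}]
Let $\cF$ be the event that $\cok A\otimes R\in\cV$. Let $\mathcal K$ be the event that every $A_S$ is a possible value of the model. It always holds for $D_n$, and for $A_{n,r}$ it has probability $1-O(\ell^2/n)$ given $A$. Switching preserves the law of the marked configuration on $\mathcal K$. So for any event $\mathcal H\subset\mathcal K$ that is invariant under the $\ell$ switchings,
\begin{equation}\label{E:switch}
\P(\cF\cap\mathcal H)=\E[f1_{\mathcal H}].
\end{equation}

For the upper bound we may assume $\P(\cF\cap\cG)\ge e^{-K}$. Take $\mathcal H=\mathcal K\cap\{|f-\mu|\le e^{-K}\}$. Lemma~\ref{L:cube} with $\mathcal E=\cF\cap\cG$, together with \eqref{E:switch}, gives
\[
(1-O(1/K))\,\P(\cF\cap\cG)\le\P(\cF\cap\mathcal H)\le\mu+e^{-K}.
\]

For the lower bound, let $\mathcal H'\subset\mathcal H$ be the event that in addition every $A_S$ satisfies $\cG$. If some $A_S$ has a stopping set of columns, then in $A$ only rows of marked edges can have exactly one edge to that set. These rows are independent of $A$, and the same applies with rows and columns exchanged. So Lemma~\ref{L:stop} shows that the additional condition fails with probability $O(n^{-1/6})$. By Lemma~\ref{L:cube} with $\mathcal E=\cG$, we get $\P(\mathcal H')=1-O(1/K)$. Now \eqref{E:switch} gives
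\[
\P(\cF\cap\cG)\ge\P(\cF\cap\mathcal H')\ge(1-O(1/K))\mu-e^{-K}.\qedhere
\]
\end{proof}

\section{Many primes at once: proof of Theorem~\ref{T:main}}

We use Brun's pure sieve, as one does to justify the Kubilius model for the small prime factors of an integer \cite{K}. Let $c=\alpha/10$, $y=\exp(n^c)$ and $Y=\exp(n^{2c})$. Put $\pi_p=1-\prod_{i\geq1}(1-p^{-i})=1/p+O(p^{-2})$ and $\sigma=\sum_{p\in P}\pi_p$. By Mertens' theorem,
\[
e^\sigma=O(n^c),\qquad\prod_{p\in P}(1-\pi_p)^{-1}=O(n^c).
\]

Let $V$ be a $P$-group with $|V|\le Y$, and let $P_0$ be the set of primes dividing $|V|$. Let $J$ be an odd integer with $J\sim\log^2n$. For a product $d$ of at most $J$ distinct primes of $P\setminus P_0$, let $\cF_d$ be the event that $(\cok A_n)_{P_0}\simeq V$ and $d\mid\det A_n$. This event is determined by the cokernel modulo $|V|^2d$, and $|V|^2d\le e^K$. By Theorem~\ref{T:local},
\[
\P(\cF_d\cap\cG)=(1+O(1/K))\,\mu_{P_0}(V)\prod_{p\mid d}\pi_p+O(e^{-K}).
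\]
Bonferroni's inequalities now give
\begin{align*}
\P\big((\cok A_n)_P\simeq V\big)
&\ge\mu_{P_0}(V)\Big(\prod_{p\in P\setminus P_0}(1-\pi_p)-\frac{\sigma^{J+1}}{(J+1)!}-O(e^\sigma/K)\Big)-O(y^Je^{-K})\\
&\ge\big(1-O(n^{2c-\alpha})\big)\mu_P(V)-O(e^{-K/2}).
\end{align*}
There are at most $Y^2$ abelian groups of order at most $Y$. Under $\mu_P$ the mean of $\log|V|$ is $\sum_{p\in P}\sum_{i\ge1}(\log p)/(p^i-1)=O(\log y)$, as follows from the generating function in \cite{CL}. So $\mu_P(|V|>Y)=O(n^{-c})$. Hence the positive parts of the differences $\mu_P(V)-\P((\cok A_n)_P\simeq V)$ have sum $O(n^{-c})$. Since $\mu_P$ has total mass $1$, the sum of their absolute values is at most twice as large. This proves Theorem~\ref{T:main}.\qed

\section{Nonsingularity and prime factors of the determinant}

We end with two consequences, both for fixed $r\ge3$ and for either model. The first says that small stopping sets account for singularity up to a stretched exponential error.

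\begin{corollary}
We have $\P(\det A_n=0\text{ and }\cG)=O_r(\exp(-n^\alpha))$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{T:local} to a prime $q\in[e^K/2,e^K]$ and the set of nonzero modules, for which $\mu=O(1/q)$.
\end{proof}

The second is an Erd\H os--Kac law.

\begin{corollary}
Suppose that $y=y(n)\to\infty$ and $y\le\exp(n^c)$. Let $\nu$ be the number of primes $p\le y$ dividing $\det A_n$. Then $(\nu-\log\log y)/\sqrt{\log\log y}$ converges in law to a standard normal variable.
\end{corollary}

\begin{proof}
The primes dividing $r$ contribute $O(1)$. By Theorem~\ref{T:main}, the remaining count is at distance $o(1)$ from a sum of independent indicators with means $\pi_p$, to which the central limit theorem applies.
\end{proof}

Our results do not cover primes dividing $r$, undirected graphs, or primes between $\exp(n^c)$ and $r^n$. It would be interesting to know whether the distance in Theorem~\ref{T:main} still tends to zero when the primes in $P$ are only assumed to be $e^{o(n)}$.

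\end{document}
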